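# On the Number of Reverse Nearest Neighbors in High-Dimensional Spaces: A Short Proof of Angiulli's Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

In high-dimensional data a few points, the hubs, are among the nearest neighbors of many others. For independent coordinates, Angiulli (2018) expressed the number of $k$-occurrences of a point through its squared norm and the kurtosis of the data, and deduced its limiting distribution. This work gives a short, self-contained proof of both results. Each neighborhood is replaced by an explicit ball with the same center. Concentric balls are nested, so double counting controls the error, and the only limit theorem needed is the classical central limit theorem in the plane. The proof uses four moments instead of eight, needs no density, and is uniform in the neighborhood size. It also applies to finite samples, to non-identically distributed coordinates, and to other distances.

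**Keywords:** high-dimensional data, reverse nearest neighbors, $k$-occurrences, hubness, double counting

## 1. Introduction

Many learning and retrieval methods link each point to its $k$ nearest neighbors. Every point then sends $k$ links, but the number it receives, called its number of *$k$-occurrences*, can vary widely. In high dimensions, points close to the mean receive a disproportionate share. This aspect of the curse of dimensionality is known as *hubness*.

The main theorem of Angiulli (2018, Theorem 30) makes the effect quantitative. Let the coordinates be centered, independent and identically distributed (i.i.d.), with kurtosis $\kappa$, and let each point select the nearest fraction $\varrho$ of the population. Then, with high probability, a point whose squared norm has standard score $z$ is selected by a fraction of the population close to

$$
\mathrm N^\infty_\varrho(z)=\Phi\left(\frac{\Phi^{-1}(\varrho)\sqrt{\kappa+3}-z\sqrt{\kappa-1}}{2}\right). \tag{1}
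$$

Theorem 32 of the same paper gives the resulting limiting distribution.

The purpose of this work is to prove these two theorems more simply. The idea is to attach to each point an explicit ball, chosen so that (1) can be read off from its definition. This ball and the true neighborhood have the same center and almost the same mass, so they contain almost the same points. Few outgoing links change when one replaces the other, and hence, on average, few incoming links change.

Section 2 reviews earlier work and the sources of the tools used here. Section 3 fixes notation. Section 4 contains the proof and its extensions, and Section 5 discusses their scope. The extensions are proved in Appendix A.

## 2. Related Work

The first large-dimensional results concern a fixed number of neighbors. Let $\mathrm N_k^{n,d}$ be the number of $k$-occurrences of one point among $n+1$ independent points of $\mathbb R^d$.

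**Theorem 1 (Newman et al., 1983, cf. Theorem 7)** *Suppose that the coordinates are i.i.d., with a continuous distribution and a finite fourth moment. If first $d\to\infty$ and then $n\to\infty$, the count $\mathrm N_1^{n,d}$ tends to zero in distribution, while its variance tends to infinity.*

Newman and Rinott (1985) extended this result to other distances. It is not used below. Radovanović et al. (2010) related hubness to proximity to the mean and analyzed Gaussian data. Salvy et al. (2026) give a recent account of this explanation.

Formula (1), its limiting distribution, and its form for non-identical coordinates are due to Angiulli (2018). A companion formula for an outlier score appears in Angiulli (2019). The 2018 derivation is the only earlier proof of (1) known to us. It rests on ten auxiliary statements, numbered 8, 16–23 and 29 there, and has three stages:

1. A normal approximation for the squared distance from a fixed point is obtained by checking Lyapunov's condition in probability. This uses moments up to the eighth.
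2. That approximation is inverted to estimate the radius of a neighborhood.
3. The distance is approximated again, conditionally on the exact norm of the other point, and the result is integrated over that norm.

The last stage is delicate, because convergence in distribution does not by itself control conditioning on an event of probability zero. The proof of (1) given here has no Lyapunov condition, no estimate of the radius, and no conditioning on a norm.

Its tools are classical. The two-copy argument in Lemma 3 is due to Hoeffding (1952); see also Dümbgen and Zerial (2011, Lemma 4.1). For inner products, that lemma is a form of the effect described by Diaconis and Freedman (1984), and its last step is Pólya's argument for uniform convergence. Identity (2) below is an instance of the decomposition of Hoeffding (1948). The multivariate central limit theorem has been applied to interpoint distances before, for example by Erba et al. (2020). Comparing nearest neighbor graphs with graphs defined by radii is also common in fixed dimension (e.g., Alamgir and von Luxburg, 2012). The contribution here is the choice of comparison balls and the resulting inequality (3).

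## 3. Notation

Let $F$ be a cumulative distribution function (cdf) on $\mathbb R$ with mean zero, second moment $\mu_2>0$, and fourth moment $\mu_4<\infty$. Centering loses no generality, since translations preserve distances. The kurtosis is $\kappa=\mu_4/\mu_2^2\ge1$. Substituting this ratio in the formulas below gives the expressions in $\mu_2,\mu_4$ of Angiulli (2018).

The variables $X,Y,Y'$ are independent with cdf $F$. The vectors $\boldsymbol X,\boldsymbol Y,\boldsymbol Y'\in\mathbb R^d$ are independent, each with i.i.d. coordinates of cdf $F$, and $\nu$ is their common law. The standard normal cdf and density are $\Phi$ and $\phi$. Limits refer to $d\to\infty$.

The standard score of the squared norm of $\boldsymbol x\in\mathbb R^d$ is

$$
z_{\boldsymbol x}=\frac{\|\boldsymbol x\|^2-d\mu_2}{\sqrt{d(\mu_4-\mu_2^2)}}.
$$

If $\kappa=1$, then $\|\boldsymbol X\|^2=d\mu_2$ almost surely. In that case we consider only points of this norm and set $z_{\boldsymbol x}=0$.

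For $0<\varrho<1$, the neighborhood $\mathrm{NN}_\varrho(\boldsymbol y)$ is the smallest closed ball centered at $\boldsymbol y$ with $\nu$-measure at least $\varrho$. The relative number of occurrences of $\boldsymbol x$ is

$$
\mathrm N_\varrho(\boldsymbol x)=\Pr[\boldsymbol x\in\mathrm{NN}_\varrho(\boldsymbol Y)].
$$

The symmetric difference of two sets is written $A\triangle B$.

By the *central limit theorem* (CLT) we mean the following statement. If $\xi_1,\xi_2,\dots$ are i.i.d. centered vectors in $\mathbb R$ or $\mathbb R^2$ with identity covariance, then $d^{-1/2}\sum_{i\le d}\xi_i$ converges in distribution to a standard normal vector.

## 4. Results

Section 4.1 proves formula (1), and Section 4.2 derives the limiting distribution. These two sections form the complete proof of Angiulli's Theorems 30 and 32. Sections 4.3–4.5 apply the same argument to finite samples, non-identical coordinates, and other distances.

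### 4.1 On the Number of Reverse Nearest Neighbors for i.i.d. Data

**Theorem 2 (cf. Angiulli, 2018, Theorem 30)** *For every $F$ as in Section 3,*

$$
\eta_d:=\sup_{0<\varrho<1}\mathbf E\left|\mathrm N_\varrho(\boldsymbol X)-\mathrm N_\varrho^\infty(z_{\boldsymbol X})\right|\longrightarrow0 .
$$

*In particular, for each $\varrho$, the bound $|\mathrm N_\varrho(\boldsymbol x)-\mathrm N^\infty_\varrho(z_{\boldsymbol x})|\le\sqrt{\eta_d}$ holds for all realizations $\boldsymbol x$ outside a set of probability at most $\sqrt{\eta_d}$.*

**Proof of Theorem 2.** The second claim follows from the first by Markov's inequality. The statement is invariant under rescaling, so assume $\mu_2=1$. Put

$$
S(\boldsymbol x,\boldsymbol y)=\frac{\|\boldsymbol x-\boldsymbol y\|^2-\|\boldsymbol y\|^2-d}{\sqrt{d(\kappa+3)}},
\qquad
W(\boldsymbol x,\boldsymbol y)=-\frac{\langle\boldsymbol x,\boldsymbol y\rangle}{\sqrt d}.
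$$

Expanding the square gives

$$
\sqrt{\kappa+3}\;S(\boldsymbol x,\boldsymbol y)=\sqrt{\kappa-1}\;z_{\boldsymbol x}+2\,W(\boldsymbol x,\boldsymbol y). \tag{2}
$$

Measure the departures from normality of $S$, with $\boldsymbol y$ fixed, and of $W$, with $\boldsymbol x$ fixed, by

$$
\Delta_S(\boldsymbol y)=\sup_t\big|\Pr[S(\boldsymbol X,\boldsymbol y)\le t]-\Phi(t)\big|,
\qquad
\Delta_W(\boldsymbol x)=\sup_t\big|\Pr[W(\boldsymbol x,\boldsymbol Y)\le t]-\Phi(t)\big|.
$$

Let $\delta_S=\mathbf E[\Delta_S(\boldsymbol Y)]$ and $\delta_W=\mathbf E[\Delta_W(\boldsymbol X)]$. We claim that, in every dimension,

$$
\eta_d\le3\delta_S+\delta_W. \tag{3}
$$

Fix $\varrho$, let $c=\Phi^{-1}(\varrho)$, and define

$$
B(\boldsymbol y)=\{\boldsymbol x:S(\boldsymbol x,\boldsymbol y)\le c\},
\qquad
M(\boldsymbol x)=\Pr[\boldsymbol x\in B(\boldsymbol Y)].
$$

By (2), the condition $\boldsymbol x\in B(\boldsymbol Y)$ says that $W(\boldsymbol x,\boldsymbol Y)\le(c\sqrt{\kappa+3}-z_{\boldsymbol x}\sqrt{\kappa-1})/2$. Hence

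$$
|M(\boldsymbol x)-\mathrm N^\infty_\varrho(z_{\boldsymbol x})|\le\Delta_W(\boldsymbol x). \tag{4}
$$

To compare $M$ with $\mathrm N_\varrho$, fix $\boldsymbol y$ and let $G$ be the cdf of $S(\boldsymbol X,\boldsymbol y)$. Since $S(\boldsymbol x,\boldsymbol y)$ increases strictly with $\|\boldsymbol x-\boldsymbol y\|$, we have $\mathrm{NN}_\varrho(\boldsymbol y)=\{\boldsymbol x:S(\boldsymbol x,\boldsymbol y)\le q\}$, where $q$ is the least number with $G(q)\ge\varrho$.

The value $\varrho$ lies between $G(q-)$ and $G(q)$, and both are within $\Delta_S(\boldsymbol y)$ of $\Phi(q)$. Thus $|G(q)-\varrho|\le2\Delta_S(\boldsymbol y)$. Also $|G(c)-\varrho|\le\Delta_S(\boldsymbol y)$, because $\Phi(c)=\varrho$. One of the sets $\mathrm{NN}_\varrho(\boldsymbol y)$ and $B(\boldsymbol y)$ contains the other, so

$$
\nu\big(\mathrm{NN}_\varrho(\boldsymbol y)\,\triangle\,B(\boldsymbol y)\big)=|G(q)-G(c)|\le3\Delta_S(\boldsymbol y).
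$$

Now count in two ways the pairs on which the two relations disagree:

$$
\mathbf E|\mathrm N_\varrho(\boldsymbol X)-M(\boldsymbol X)|
\le\Pr\big[\boldsymbol X\in\mathrm{NN}_\varrho(\boldsymbol Y)\,\triangle\,B(\boldsymbol Y)\big]
\le3\delta_S .
$$

The first inequality follows by conditioning on $\boldsymbol X$, and the second by conditioning on $\boldsymbol Y$. Together with (4), this proves (3).

It remains to show that $\delta_S$ and $\delta_W$ tend to zero. One lemma handles both.

**Lemma 3** *Let $f:\mathbb R^2\to\mathbb R$ be measurable, with $\mathbf E[f(a,Y)]=0$ for $F$-almost every $a$ and $\mathbf E[f(X,Y)^2]=1$. Put $U(\boldsymbol x,\boldsymbol y)=d^{-1/2}\sum_if(x_i,y_i)$, and let $H_{\boldsymbol x}$ be the cdf of $U(\boldsymbol x,\boldsymbol Y)$. Then*

$$
\mathbf E\Big[\sup_t|H_{\boldsymbol X}(t)-\Phi(t)|\Big]\to0 .
$$

**Proof of Lemma 3.** Conditioning on $X$ shows that $f(X,Y)$ and $f(X,Y')$ are centered and uncorrelated. By the CLT, the pair $\big(U(\boldsymbol X,\boldsymbol Y),U(\boldsymbol X,\boldsymbol Y')\big)$ converges in distribution to a pair of independent standard normal variables. Therefore, for each $t$, we have $\mathbf E[H_{\boldsymbol X}(t)]\to\Phi(t)$ and

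$$
\mathbf E[H_{\boldsymbol X}(t)^2]=\Pr[U(\boldsymbol X,\boldsymbol Y)\le t,\ U(\boldsymbol X,\boldsymbol Y')\le t]\to\Phi(t)^2 .
$$

So $H_{\boldsymbol X}(t)\to\Phi(t)$ in mean square. For an integer $J\ge2$ and $t_j=\Phi^{-1}(j/J)$, monotonicity gives

$$
\sup_t|H_{\boldsymbol X}(t)-\Phi(t)|\le\frac1J+\sum_{j=1}^{J-1}|H_{\boldsymbol X}(t_j)-\Phi(t_j)|.
$$

Take expectations, let $d\to\infty$, and then let $J\to\infty$. ∎

**Proof of Theorem 2 (continued).** Apply Lemma 3 to

$$
f(a,b)=-ab
\qquad\text{and}\qquad
f(a,b)=\frac{b^2-1-2ab}{\sqrt{\kappa+3}}. \tag{5}
$$

Both functions have mean zero in $b$ for every $a$. Both have second moment one, since $\mathbf E[X^2Y^2]=1$ and

$$
\mathbf E[(Y^2-1-2XY)^2]=(\kappa-1)+4-4\,\mathbf E[X]\,\mathbf E[Y^3-Y]=\kappa+3 .
$$

The first choice gives $U(\boldsymbol x,\boldsymbol y)=W(\boldsymbol x,\boldsymbol y)$, so $\delta_W\to0$. The second gives $U(\boldsymbol y,\boldsymbol x)=S(\boldsymbol x,\boldsymbol y)$, so $\delta_S\to0$. By (3), $\eta_d\to0$. ∎

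### 4.2 On the Limiting Distribution for i.i.d. Data

Owen's function is $T(t,\lambda)=\phi(t)\int_0^\lambda\phi(tu)(1+u^2)^{-1}\,\mathrm du$.

**Theorem 4 (cf. Angiulli, 2018, Theorem 32)** *Let $\kappa>1$ and $0<\varrho<1$. For $0<\theta<1$, put*

$$
u_\theta=\frac{2\Phi^{-1}(\theta)-\Phi^{-1}(\varrho)\sqrt{\kappa+3}}{\sqrt{\kappa-1}}.
$$

*Then:*

*(i) $\Pr[\mathrm N_\varrho(\boldsymbol X)\le\theta]\to\Phi(u_\theta)$;*

*(ii) the limiting distribution has density $\dfrac{2}{\sqrt{\kappa-1}}\cdot\dfrac{\phi(u_\theta)}{\phi(\Phi^{-1}(\theta))}$;*

*(iii) $\operatorname{Var}(\mathrm N_\varrho(\boldsymbol X))\to\varrho(1-\varrho)-2T\big(\Phi^{-1}(\varrho),\sqrt{2/(\kappa+1)}\big)$;*

*(iv) $\mathbf E[\mathrm N_\varrho(\boldsymbol X)]\to\varrho$.*

Angiulli denotes the density in (ii) by $\lim\Pr[\mathrm N_\varrho=\theta]$. There, as here, it is the derivative of the limit in (i).

**Proof of Theorem 4.** Let $Z,Z_1,Z_2$ be independent standard normal variables, and let $c=\Phi^{-1}(\varrho)$. By the CLT, $z_{\boldsymbol X}$ converges in distribution to $Z$. By Theorem 2 and the continuity of (1), $\mathrm N_\varrho(\boldsymbol X)$ converges in distribution to $L=\mathrm N_\varrho^\infty(Z)$. The moments converge too, since all these counts lie in $[0,1]$.

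The event $L\le\theta$ is the event $-Z\le u_\theta$. This gives (i), and differentiation gives (ii).

For the moments, imitate (2) by setting

$$
V_j=\frac{\sqrt{\kappa-1}\,Z+2Z_j}{\sqrt{\kappa+3}},\qquad j=1,2.
$$

These are standard normal variables with correlation $r=(\kappa-1)/(\kappa+3)$, and $L=\Pr[V_j\le c\mid Z]$. Hence $\mathbf E[L]=\Phi(c)=\varrho$, which is (iv). Likewise $\mathbf E[L^2]=\Pr[\max(V_1,V_2)\le c]$.

The maximum has density $2\phi(t)\Phi(\lambda t)$, where $\lambda=\sqrt{(1-r)/(1+r)}=\sqrt{2/(\kappa+1)}$. Differentiating under the integral gives

$$
\partial_tT(t,\lambda)=-\phi(t)\big(\Phi(\lambda t)-\tfrac12\big).
$$

So $\Phi(t)-2T(t,\lambda)$ has this density as its derivative, and it vanishes at $-\infty$. Thus $\mathbf E[L^2]=\varrho-2T(c,\lambda)$, an identity tabulated by Owen (1980). Subtracting $\varrho^2$ gives (iii). ∎

### 4.3 On Finite Samples and Finite Dimensions

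Let $\boldsymbol X^{(0)},\dots,\boldsymbol X^{(n)}$ be independent with law $\nu$. Each point lists the other $n$ by increasing distance and selects the first $k$. Ties are ordered uniformly at random; they have probability zero when $F$ is continuous. Let $\mathrm N_k^{n,d}$ be the number of points that select $\boldsymbol X^{(0)}$.

**Theorem 5** *For all $d$ and all $1\le k<n$,*

$$
\mathbf E\left|\frac{\mathrm N_k^{n,d}}n-\mathrm N^\infty_{k/n}\big(z_{\boldsymbol X^{(0)}}\big)\right|\le\delta_S+\delta_W+\frac1{\sqrt n}.
$$

**Proof of Theorem 5.** Given in Appendix A. ∎

Suppose that $\kappa>1$, that $n,d\to\infty$ at any relative speed, and that $k/n\to\varrho\in(0,1)$. Since (1) is jointly continuous in $\varrho$ and $z$, the ratio $\mathrm N_k^{n,d}/n$ then has the limiting distribution of Theorem 4. This is a precise form of Corollary 33 of Angiulli (2018).

Two more moments give a rate in Theorems 2 and 5.

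**Proposition 6** *If $\mathbf E[X^6]<\infty$, then $\delta_S+\delta_W\le C_F/\sqrt d$, where $C_F$ depends only on $F$.*

**Proof of Proposition 6.** Given in Appendix A. ∎

### 4.4 The Case of Independent Non-Identically Distributed Data

Let the coordinates $X_1,X_2,\dots$ now be independent and centered, with possibly different distributions and variances $\sigma_i^2$. All random vectors are independent copies of $\boldsymbol X=(X_1,\dots,X_d)$. Put

$$
v_d=\sum_{i\le d}\sigma_i^4,
\qquad
\kappa_d=\frac1{v_d}\sum_{i\le d}\mathbf E[X_i^4],
\qquad
z_{\boldsymbol x}=\frac{\sum_{i\le d}(x_i^2-\sigma_i^2)}{\sqrt{v_d(\kappa_d-1)}},
$$

with the earlier convention when $\kappa_d=1$.

**Theorem 7 (cf. Angiulli, 2018, Theorem 37)** *Suppose that $\inf_i\sigma_i>0$ and $\sup_i\mathbf E|X_i|^{4+\epsilon}<\infty$ for some $\epsilon>0$. Then Theorems 2 and 5 hold with $\kappa_d$ in place of $\kappa$, and with $\delta_S,\delta_W\to0$. Theorem 4 holds along every sequence of dimensions on which $\kappa_d\to\kappa>1$.*

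**Proof of Theorem 7.** Given in Appendix A. ∎

The resulting formula is Angiulli's (P37.10). His hypothesis of comparable central moments up to the eighth implies the hypothesis above.

### 4.5 Extension to Other Distances

Following Newman and Rinott (1985), let neighbors be ranked by $\sum_ig(x_i,y_i)$, where $g$ is symmetric and measurable. Balls are the sublevel sets of this sum. The coordinates are i.i.d., and the moment assumptions are replaced by $0<\tau^2=\operatorname{Var}(g(X,Y))<\infty$. Put

$$
m(a)=\mathbf E[g(a,Y)],
\qquad
\beta=\frac{\operatorname{Var}(m(X))}{\tau^2}=\operatorname{corr}\big(g(X,Y),g(X,Y')\big).
$$

Angiulli (2018, Section 4.5) suggested that a closed form should exist when $\beta>0$, in terms of some measure of centrality. The next theorem identifies both.

**Theorem 8** *Suppose that $0<\beta<1/2$, and let $z_{\boldsymbol x}$ be the standard score of $\sum_im(x_i)$. Then Theorems 2, 4 and 5 hold, with $\delta_S,\delta_W\to0$, when $\kappa$ is replaced by $(1+2\beta)/(1-2\beta)$. The condition $\beta<1/2$ is automatic for $g(a,b)=|a-b|^p$ with $p>0$.*

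**Proof of Theorem 8.** Given in Appendix A. ∎

For Minkowski distances, this measure of centrality need not be $\|\boldsymbol x\|_p^p$. For standard normal coordinates and $p=4$, one has $m(a)=a^4+6a^2+3$, so the relevant quantity is $\|\boldsymbol x\|_4^4+6\|\boldsymbol x\|_2^2$.

## 5. Concluding Discussion

Angiulli's formula comes from reading identity (2) in two ways. With the selecting point fixed, $S$ is nearly standard normal, so the ball $S\le\Phi^{-1}(\varrho)$ has mass close to $\varrho$. With the selected point fixed, $W$ is nearly standard normal, so the point belongs to such a ball with probability close to (1). Double counting transfers this conclusion to the true neighborhoods. Skewness plays no role because the third moment enters the variance only multiplied by the mean.

The error bounds are additive, so they are informative when neighborhoods hold a non-negligible fraction of the data. They do not describe the fixed-$k$ regime of Theorem 1.

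## Appendix A. Proofs

**Proof of Theorem 5.** Take $\varrho=k/n$ in the definition of $B$, and consider two directed graphs on $\{0,\dots,n\}$. The first has an arc $j\to i$ when point $j$ selects point $i$. The second has it when $i\ne j$ and $\boldsymbol X^{(i)}\in B(\boldsymbol X^{(j)})$. Let $O_j$ and $I_j$ be the out-degree and in-degree of $j$ in the second graph.

In both graphs, the out-neighbors of $j$ form an initial segment of its list. The graphs therefore differ in exactly $\sum_j|O_j-k|$ arcs. By exchangeability, the expected number of these arcs entering $0$ is $\mathbf E|O_0-k|$. Hence

$$
\mathbf E|\mathrm N_k^{n,d}-I_0|\le\mathbf E|O_0-k|.
$$

Given $\boldsymbol X^{(0)}=\boldsymbol x$, the variables $O_0$ and $I_0$ are binomial with $n$ trials and success probabilities $\nu(B(\boldsymbol x))$ and $M(\boldsymbol x)$. Their conditional standard deviations are at most $\sqrt n/2$. Using $|\nu(B(\boldsymbol x))-\varrho|\le\Delta_S(\boldsymbol x)$ and (4), we obtain

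$$
\mathbf E\left|\frac{O_0}n-\varrho\right|\le\delta_S+\frac1{2\sqrt n},
\qquad
\mathbf E\left|\frac{I_0}n-\mathrm N_\varrho^\infty\big(z_{\boldsymbol X^{(0)}}\big)\right|\le\delta_W+\frac1{2\sqrt n}.
$$

The triangle inequality completes the proof. ∎

**Proof of Proposition 6.** We use the Berry–Esseen inequality (Feller, 1971, Section XVI.5). For independent centered variables $\xi_i$ with total variance $s^2>0$, it states that

$$
\sup_t\Big|\Pr\Big[\sum_i\xi_i\le t\Big]-\Phi(t/s)\Big|\le Cs^{-3}\sum_i\mathbf E|\xi_i|^3,
$$

where $C$ is an absolute constant.

Assume $\mu_2=1$, and let $f$ be either function in (5). Then $\mathbf E|f(X,Y)|^3<\infty$. The function $w(a)=\mathbf E[f(a,Y)^2]$ is a quadratic polynomial, and $w(X)$ has mean one and finite variance. Given $\boldsymbol x$, put $s^2=d^{-1}\sum_iw(x_i)$. We claim that

$$
\sup_t|H_{\boldsymbol x}(t)-\Phi(t)|\le3Cd^{-3/2}\sum_i\mathbf E|f(x_i,Y)|^3+2|s^2-1|.
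$$

If $s^2<1/2$, the right side exceeds one. Otherwise, apply the Berry–Esseen inequality with $s^{-3}<3$, and use $|\Phi(t/s)-\Phi(t)|\le|s^2-1|$. The latter holds because $|\partial_u\Phi(t/\sqrt u)|\le1$ for $u\ge1/2$.

Finally, average over $\boldsymbol x$. By the Cauchy–Schwarz inequality, the mean of $|s^2-1|$ is at most $\sqrt{\operatorname{Var}(w(X))/d}$. Both terms are therefore $O(d^{-1/2})$. ∎

**Proof of Theorem 7.** Define

$$
S(\boldsymbol x,\boldsymbol y)=\frac{\sum_i(x_i^2-\sigma_i^2-2x_iy_i)}{\sqrt{v_d(\kappa_d+3)}},
\qquad
W(\boldsymbol x,\boldsymbol y)=-\frac{\sum_ix_iy_i}{\sqrt{v_d}}.
$$

Identity (2) holds with $\kappa_d$, and $S$ still increases strictly with the distance from $\boldsymbol y$. The proofs of (3) and of Theorem 5 therefore apply unchanged.

In Lemma 3, identical distribution was needed only for the CLT. For each of the two statistics, the pair considered there is now a sum of $d$ independent centered vectors whose total covariance is the identity. Since $v_d\ge d\inf_i\sigma_i^4$, their absolute moments of order $2+\epsilon/2$ sum to $O(d^{-\epsilon/4})$.

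Lyapunov's theorem states that sums of independent centered variables of total variance one are asymptotically standard normal if their absolute moments of some fixed order above two have a sum tending to zero. Applying it to each unit linear combination of the pair gives the same bivariate limit as before. Hence $\delta_S,\delta_W\to0$.

When $\kappa_d\to\kappa>1$, the same moment estimate shows that $z_{\boldsymbol X}$ is asymptotically standard normal. The proof of Theorem 4 then applies. ∎

**Proof of Theorem 8.** Subtracting a constant from $g$ changes no neighborhood, so assume $\mathbf E[g(X,Y)]=0$. Then $\mathbf E[g(X,Y)m(X)]=\mathbf E[m(X)^2]=\beta\tau^2$. Consequently:

- $g(X,Y)-m(Y)$ has conditional mean zero given $Y$, and variance $(1-\beta)\tau^2$;
- $g(X,Y)-m(X)-m(Y)$ has conditional mean zero given $X$, and variance $(1-2\beta)\tau^2$.

Lemma 3 thus gives $\delta_S,\delta_W\to0$ for

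$$
S=\frac{\sum_i\big(g(x_i,y_i)-m(y_i)\big)}{\tau\sqrt{d(1-\beta)}},
\qquad
W=\frac{\sum_i\big(g(x_i,y_i)-m(x_i)-m(y_i)\big)}{\tau\sqrt{d(1-2\beta)}}.
$$

The sublevel sets of $S(\cdot,\boldsymbol y)$ are the balls centered at $\boldsymbol y$, and

$$
\sqrt{1-\beta}\,S=\sqrt\beta\,z_{\boldsymbol x}+\sqrt{1-2\beta}\,W .
$$

Multiplying by $2/\sqrt{1-2\beta}$ gives (2) with $\kappa=(1+2\beta)/(1-2\beta)$. Also, $z_{\boldsymbol X}$ is asymptotically standard normal by the CLT. The proofs of Theorems 2, 4 and 5 use nothing else about the distance.

For the last claim, the second variance above shows that $\beta\le1/2$. Equality forces $g(X,Y)=m(X)+m(Y)$ almost surely, and hence

$$
g(a,b)+g(a',b')=g(a,b')+g(a',b)
$$

for almost every quadruple. For continuous $g$, this identity extends to all quadruples in the support of $F$. For $|a-b|^p$, taking $b=a$ and $b'=a'$ gives $a=a'$. The support would then be a single point, contrary to $\tau>0$. ∎
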